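# On an elementary proof of the semidefinite bounds for quadratic maximization over the ℓ₁ unit ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pınar and Teboulle compared three semidefinite relaxations of the problem of maximizing a quadratic form over the ℓ₁ unit ball, and proved that the two non-convex ones are exact when the off-diagonal entries of the matrix are non-negative. Hsia later removed this sign condition. We give a short joint proof of the comparison and of exactness, based on one form of the Cauchy–Schwarz inequality. Its equality case shows that, if the matrix has a positive eigenvalue, every optimal solution of the basic non-convex relaxation has rank one.

**Keywords.** Non-convex quadratic optimization, ℓ₁ ball, semidefinite relaxation, exactness, Cauchy–Schwarz inequality.

## 1. Introduction

Since the work of Goemans and Williamson [3], replacing $xx^T$ by a positive semidefinite matrix has been a standard way to bound non-convex quadratic programs. This note concerns its application to

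$$[QPL1]\qquad v_*:=\max\{x^TQx:\ \|x\|_1\le 1\},$$

where $Q$ is a real symmetric matrix. Pınar and Teboulle [6] introduced two non-convex bounds, $v_R$ and $m_R$, and compared them with a convex bound $v_N$ of Nesterov [5]. The definitions are recalled in Section 2. Their main result [6, Prop. 2] is that, for indefinite $Q$,

$$v_*\le v_R=m_R\le v_N\le\lambda_{\max}(Q).$$

They also proved that $v_*=v_R$, with a formula for an optimal $x$, when the off-diagonal entries of $Q$ are non-negative [6, Prop. 3]. Their proof of the chain uses a variational formula for $\|x\|_1^2$, a Schur complement, a spectral radius test for the semidefinite order, and the dual of a further relaxation.

We prove the chain for every $Q$, with $v_*=v_R$ and with $\lambda_{\max}(Q)$ replaced by its positive part, without these tools. The simplification comes from bounding the objective matrix instead of comparing feasible sets. Cauchy–Schwarz shows that $Q$ is dominated by a family of diagonal matrices, and one inner product then gives $m_R\le v_*$. This closes the cycle $v_*\le v_R\le m_R\le v_*$. The two comparisons that require work in [6], namely $m_R\le v_R$ and $m_R\le v_N$, then need no separate argument. We also recover the formula for an optimal $x$, and describe all optimal solutions of the relaxation $v_R$ when $\lambda_{\max}(Q)>0$. An appendix treats the boundary conventions in the definition of $m_R$.

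The equality $v_*=v_R$ is not new. It is due to Hsia [4], who also showed that [QPL1] is NP-hard. We know that paper only through the account in [8], so we cannot compare the proofs or exclude an overlap with its arguments. Dominguez [2, Sect. 2] proved a counterpart for $\ell_p$ spheres, $1\le p\le2$, by Gaussian randomization and a moment estimate. The proof below needs neither randomization nor rank reduction. Our weighted Cauchy–Schwarz inequality is classical, and is one half of the variational formula in [6, Lemma 1]. Convex bounds that improve on $v_N$, which is not exact in general, are studied in [1, 7, 8].

We end with notation. The space $S_n$ of real symmetric $n\times n$ matrices carries the inner product $\langle A,X\rangle=\operatorname{tr}(AX)$, and $A\preceq B$ means that $B-A$ is positive semidefinite. The diagonal of $X$ is $d(X)$, the diagonal matrix with diagonal $v$ is $\operatorname{Diag}(v)$, and $e$ is the all-ones vector. The operations $|v|$, $\sqrt v$ and $v^{-1}$ act entrywise. We put $\lambda_+:=\max\{\lambda_{\max}(Q),0\}$ and $\Delta:=\{v\in\mathbb R^n:\ v>0,\ e^Tv\le1\}$.

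## 2. The bounds and two trivial facts

The three bounds are

$$v_R:=\max\Big\{\langle Q,X\rangle:\ X\succeq0,\ \sum_i\sqrt{X_{ii}}\le1\Big\},\tag{R}$$

$$m_R:=\sup\Big\{\langle Q,X\rangle:\ X\succeq0,\ v\in\Delta,\ \sum_i X_{ii}/v_i\le1\Big\},\tag{M}$$

$$v_N:=\max\big\{\langle Q,X\rangle:\ 0\preceq X\preceq\operatorname{Diag}(v),\ e^Tv\le1\big\}.\tag{N}$$

The feasible sets of (R) and (N) are compact, so these two maxima are attained.

We use two facts. First, $x=0$ is feasible for [QPL1] and the objective is homogeneous, so

$$v_*\ge0\qquad\text{and}\qquad y^TQy\le v_*\|y\|_1^2\quad\text{for all }y\in\mathbb R^n.\tag{1}$$

Second, since $\langle B-A,X\rangle=\operatorname{tr}\big(X^{1/2}(B-A)X^{1/2}\big)$ for $X\succeq0$,

$$A\preceq B,\ \ X\succeq0\quad\Longrightarrow\quad\langle A,X\rangle\le\langle B,X\rangle.\tag{2}$$

## 3. Comparing the bounds: direct approach

### 3.1. Two diagonal majorants

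**Lemma 1.** *(a) If $\|x\|_1\le1$, then $xx^T\preceq\operatorname{Diag}(|x|)$.*

*(b) If $v\in\Delta$, then $Q\preceq v_*\operatorname{Diag}(v^{-1})$.*

*Proof.* For $w\ge0$ with $e^Tw\le1$ and any $z\in\mathbb R^n$, Cauchy–Schwarz gives

$$\Big(\sum_i w_i|z_i|\Big)^2\le\Big(\sum_i w_i\Big)\Big(\sum_i w_iz_i^2\Big)\le\sum_i w_iz_i^2.\tag{3}$$

Taking $w=|x|$ gives $(x^Tz)^2\le z^T\operatorname{Diag}(|x|)z$, which is (a). Taking $w=v$ and $z_i=y_i/v_i$ gives $\|y\|_1^2\le y^T\operatorname{Diag}(v^{-1})y$, which together with (1) is (b). □

### 3.2. The chain of bounds

**Proposition 1.** *For every $Q\in S_n$,*

$$v_*=v_R=m_R\le v_N\le\lambda_+.$$

*Proof.* *$v_*\le v_R$ and $v_*\le v_N$.* If $\|x\|_1\le1$, then $xx^T$ is feasible for (R), and $(xx^T,|x|)$ is feasible for (N) by Lemma 1(a). Both have value $x^TQx$.

*$v_R\le m_R$.* Let $X$ be feasible for (R), let $s=\sqrt{d(X)}$, and let $0<t<1$. The vector $v=ts+(1-t)e/n$ lies in $\Delta$, and $\sum_i ts_i^2/v_i\le\sum_i s_i\le1$ because $ts\le v$. So $(tX,v)$ is feasible for (M), and $t\langle Q,X\rangle\le m_R$. Let $t\to1$.

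*$m_R\le v_*$.* If $(X,v)$ is feasible for (M), then Lemma 1(b) and (2) give

$$\langle Q,X\rangle\le v_*\sum_i X_{ii}/v_i\le v_*.$$

*$v_N\le\lambda_+$.* If $(X,v)$ is feasible for (N), then $Q\preceq\lambda_+I$ and (2) give $\langle Q,X\rangle\le\lambda_+\operatorname{tr}X\le\lambda_+e^Tv\le\lambda_+$. □

Whenever $\lambda_{\max}(Q)\ge0$, and in particular in the indefinite setting of [6], we have $\lambda_+=\lambda_{\max}(Q)$. Proposition 1 therefore contains [6, Prop. 2]. For negative definite $Q$ the positive part is necessary, since then $v_*=0>\lambda_{\max}(Q)$.

### 3.3. Exact bounds and optimal solutions

The equality of values in [6, Prop. 3] is a special case of Proposition 1. The rest of that statement is the following formula. Its verification is the entrywise estimate of [6], which we include for completeness.

**Proposition 2.** *Suppose that $Q_{ij}\ge0$ for all $i\ne j$. If $X$ is optimal for (R), then $s=\sqrt{d(X)}$ is optimal for [QPL1].*

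*Proof.* We have $\|s\|_1\le1$. Since $X\succeq0$, we also have $X_{ij}\le s_is_j$, with equality for $i=j$. Hence $s^TQs\ge\langle Q,X\rangle=v_*$. □

The next result is not needed for the theorems of [6]. It shows that the equality case of (3) yields an optimal $x$ with no sign condition on the entries of $Q$.

**Proposition 3.** *Suppose that $\lambda_{\max}(Q)>0$. Then the optimal solutions of (R) are exactly the matrices $xx^T$ with $x$ optimal for [QPL1].*

*Proof.* These matrices are optimal because $v_R=v_*$. Conversely, let $X$ be optimal and put $s=\sqrt{d(X)}$. The hypothesis gives $v_*>0$, so $X\neq0$. If $s_i=0$, then row and column $i$ of $X$ vanish. Delete all such indices from $X$, $Q$ and $s$. This preserves $\langle Q,X\rangle$, the rank of $X$, and inequality (1) with the same constant $v_*$. Now $s>0$, and (1) and (3) give

$$y^TQy\le v_*\|y\|_1^2\le v_*\sum_i y_i^2/s_i\qquad\text{for all }y.\tag{4}$$

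Thus $P:=v_*\operatorname{Diag}(s^{-1})-Q\succeq0$, and

$$\|P^{1/2}X^{1/2}\|_F^2=\langle P,X\rangle=v_*e^Ts-v_*\le0,$$

where $\|\cdot\|_F$ is the Frobenius norm. Hence $PX=0$.

Every $y$ in the range of $X$ therefore gives equality throughout (4). As $v_*>0$, the equality case of Cauchy–Schwarz makes $|y|$ a multiple of $s$. So the only vector in the range of $X$ with first coordinate zero is $0$, and $X$ has rank one.

Restore the deleted indices and write $X=xx^T$. Then $\|x\|_1=e^Ts\le1$ and $x^TQx=\langle Q,X\rangle=v_*$. □

Under this hypothesis, $Xe_j/\sqrt{X_{jj}}$ solves [QPL1] whenever $X$ is optimal for (R) and $X_{jj}>0$, where $e_j$ is the $j$th unit vector. The hypothesis cannot simply be dropped, since for $Q=0$ every feasible $X$ is optimal.

## 4. Appendix: boundary conventions

The supremum in (M) need not be attained. For $Q=\operatorname{Diag}(1,-1)$ we have $v_*=1$, whereas every feasible pair satisfies $\langle Q,X\rangle\le X_{11}\le v_1<1$. Two variants of (M) are implicit in [6]:

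1. Allow $v\ge0$, with $0/0=0$ and $a/0=+\infty$ for $a>0$.
2. Require only $X\succeq0$ and $\varphi(X):=\inf_{v\in\Delta}\sum_iX_{ii}/v_i\le1$.

Both have value $v_*$, and both attain it. If $x$ solves [QPL1], then $(xx^T,|x|)$ is feasible for the first variant and has value $v_*$. If $(X,v)$ is feasible for the first variant, the vectors $tv+(1-t)e/n\in\Delta$ show that $\varphi(X)\le1/t$ for all $0<t<1$, so $X$ is feasible for the second. Finally, if $X$ is feasible for the second variant, then Lemma 1(b) and (2) give $\langle Q,X\rangle\le v_*\varphi(X)\le v_*$. Proposition 1 thus holds under each convention.
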